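# ON THE POLES OF TEST FUNCTIONS IN OPTIMAL CONTROL ON SPACES OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity supersolutions of the Hamilton-Jacobi-Bellman equation of a Mayer problem in $\mathscr P_2(\mathbb R^d)$ can be defined by testing against finite sums of squared Wasserstein distances to fixed measures, which we call poles. We ask which poles are needed. The dynamics are autonomous, convex-valued and of linear growth, supersolutions are bounded from below, and semicontinuity refers to the inductive weak topology. For families of finitely supported poles that are stable under homotheties and changes of weights, we characterize those that always define the same supersolutions as the whole space. They are also exactly those for which the value function is always the minimal supersolution. Two-point measures are enough. So are the measures carried by the homothetic copies of one suitable set of $d+2$ points, and for $d\ge2$ no smaller set will do.

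**Key words.** Wasserstein space, optimal control problems, viscosity solutions, test functions, semi-discrete transport

**MSC codes.** 35F21, 35R15, 49L25, 49Q22

## 1. Introduction

This paper is about the test functions used for Hamilton-Jacobi equations on $\mathscr P_2=\mathscr P_2(\mathbb R^d)$, the set of probability measures with $\mathbf m_2(\mu):=\int|x|^2d\mu<\infty$. A population $\mu_s\in\mathscr P_2$ is driven by vector fields chosen in a set $F(\mu_s)\subset\mathcal C(\mathbb R^d;\mathbb R^d)$:

$$\partial_s\mu_s+\operatorname{div}(b_s\mu_s)=0,\qquad b_s\in F(\mu_s),\quad s\in[t,T],\qquad \mu_t=\nu. \tag{1.1}$$

Given a terminal cost $\mathfrak J$, the value function is $V(t,\nu):=\inf\mathfrak J(\mu_T)$, the infimum being taken over the solutions of (1.1). The associated Hamilton-Jacobi-Bellman (HJB) equation reads

$$-\partial_tv(t,\mu)+\sup_{b\in F(\mu)}-Dv(t,\mu)(b)=0,\qquad v(T,\cdot)=\mathfrak J, \tag{1.2}$$

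where $Dv(t,\mu)(b)$ is the right derivative of $h\mapsto v(t,(\mathrm{Id}+hb)\#\mu)$ at $h=0$.

Aussedat and Hermosilla [3], building on [4, 13], proved that $V$ is the smallest viscosity supersolution of (1.2). They use Gigli's inductive topology $\boldsymbol\Theta$ [12], in which a sequence converges when it converges narrowly with bounded second moments. Their test functions have the form $\psi(t)\pm\sum_i\alpha_iW_2^2(\mu,\nu_i)$. We call the measures $\nu_i$ *poles*. In [3] the poles are arbitrary, and the proof needs this, because the pole is the second measure produced by the doubling of variables. We ask how far the set of poles can be reduced before the minimality property is lost.

For $\mathcal N\subset\mathscr P_2$, let $\mathscr S(\mathcal N)$ be the set of finite sums

$$S=c+\sum_i\alpha_iW_2^2(\cdot,\nu_i),\qquad c\in\mathbb R,\quad\alpha_i\ge0,\quad\nu_i\in\mathcal N.$$

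The number $\sum_i\alpha_i$ is the *weight* of the sum.

**Definition 1.1.** A function $v:(0,T]\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$ is an *$\mathcal N$-supersolution* if it is bounded from below, $\boldsymbol\Theta$-lower semicontinuous, and satisfies

$$\psi'(t)+\sup_{b\in F(\mu)}DS(\mu)(b)\ge0 \tag{1.3}$$

whenever $\psi\in\mathcal C^1((0,T))$, $S\in\mathscr S(\mathcal N)$, and $v+\psi+S$ attains a finite minimum over $(0,T)\times\mathscr P_2$ at $(t,\mu)$. A function $w$ is an *$\mathcal N$-subsolution* if $-w$ has these properties with $\inf$ in place of $\sup$.

For $\mathcal N=\mathscr P_2$ we simply speak of super- and subsolutions. This is [3, Definition 4.1], together with the bounds required in the comparison principle of that paper. The time $t=0$, at which nothing is tested, is left out.

The most economical nontrivial poles have two atoms. If $Q$ is the quantile function of $x\mapsto e\cdot(x-a)$ under $\mu$, then

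$$W_2^2\big(\mu,(1-p)\delta_a+p\delta_{a+e}\big)=\int|x-a|^2d\mu+p|e|^2-2\int_{1-p}^1Q(s)\,ds.$$

Such test functions are evaluated by sorting. Their poles form a finite-dimensional, nowhere dense set, so one cannot recover the other test functions by approximating each pole.

To our knowledge, the question has not been considered before. Other approaches to Hamilton-Jacobi equations on measures use smooth test functions or semidifferentials; see [11] and the recent comparison principle of Bertucci and Lions [6]. The perturbations in [6] are again transport costs to measures that cannot be prescribed. One-dimensional projections appear in [5], where a smoothed sliced distance serves as a gauge. The closest results on small families of poles are static. Distances to two-point measures identify a finitely supported measure [16, Proposition 3.1]. Werenski, Mallery, Aeron and Murphy [17] show that barycenters of measures on $\{0,1\}$ are dense in $\mathscr P([0,1])$, and that the analogous statement for linearized barycenters of measures on the vertices of a fixed polygon fails.

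**1.1. Main contributions and standing assumptions.** We work under the following hypothesis, which covers the autonomous problems of [3].

*Hypothesis* 1.2. The cost $\mathfrak J:\mathscr P_2\to\mathbb R\cup\{+\infty\}$ is bounded from below and $\boldsymbol\Theta$-lower semicontinuous. The sets $F(\mu)$ are nonempty and convex, and:

- there is $L>0$ such that $|b(x)|\le L\big(1+|x|+\sqrt{\mathbf m_2(\mu)}\big)$ for all $\mu$, all $b\in F(\mu)$ and all $x$;
- if $\mu_n\to\mu$ in $\boldsymbol\Theta$ and $b_n\in F(\mu_n)$, then a subsequence of $(b_n)$ converges locally uniformly to an element of $F(\mu)$.

**Definition 1.3.** A nonempty set $\mathcal N$ of finitely supported probability measures is *saturated* if, for all $\nu\in\mathcal N$, $a\in\mathbb R^d$ and $\lambda>0$, it contains every probability measure concentrated on $a+\lambda\operatorname{supp}\nu$.

It is *surrounding* if, for every $\mu\in\mathscr P_2$ and every $w\in L^2_\mu(\mathbb R^d;\mathbb R^d)$ with $\operatorname{div}(w\mu)\ne0$, there is $\nu\in\mathcal N$ such that $DW_2^2(\cdot,\nu)(\mu)(w)<0$.

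In words, every nontrivial motion brings the measure closer to some pole. Our main result, Theorem 6.2, states that three properties of a saturated family $\mathcal N$ are equivalent:

- it is surrounding;
- for all data satisfying Hypothesis 1.2, the $\mathcal N$-supersolutions are the supersolutions;
- for all such data, $V$ is the smallest $\mathcal N$-supersolution that dominates $\mathfrak J$ at time $T$.

The criterion can be checked. Two-point poles are surrounding if and only if their directions are dense in the sphere (Theorem 4.3).

One can also freeze the shape of the support. For a finite set $Y$, let $\mathcal N_Y$ consist of the probability measures concentrated on some $a+\lambda Y$ with $\lambda>0$. Suppose that a segment joining two points of $Y$ meets the interior of $\operatorname{conv}Y$. Then $\mathcal N_Y$ is surrounding if and only if the identity matrix is interior to the cone generated by the matrices $(y-y')\otimes(y-y')$, $y,y'\in Y$ (Theorem 4.4). For $d\ge2$, the least cardinality of a set $Y$ with $\mathcal N_Y$ surrounding is $d+2$ (Theorem 4.5). In the plane, for instance, a square is sufficient and no triangle is.

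For Lipschitz dynamics and bounded $\boldsymbol\Theta$-continuous costs, uniqueness of the viscosity solution also survives the reduction (Theorem 6.5). Our results concern the control Hamiltonian in (1.2), and not the general Hamiltonians of [3, Section 4].

Section 2 collects notation and Section 3 the facts needed on trajectories. Surrounding families are studied in Section 4. Section 5, the core of the argument, passes from poles to smooth test functions. Section 6 contains the conclusions for the HJB equation.

## 2. Preliminary material

We write $\langle x\rangle:=(1+|x|^2)^{1/2}$. We fix a sequence $(\zeta_j)_j$ that is dense in $\mathcal C_c^\infty(\mathbb R^d)$ for the norm $\|\zeta\|_\infty+\|\nabla\zeta\|_\infty$.

**2.1. The Wasserstein space and the topology $\boldsymbol\Theta$.** Let $M(\mu,\nu)$ be the maximum of $\int x\cdot y\,d\pi$ over the transport plans $\pi$ from $\mu$ to $\nu$, and let $\Gamma_o(\mu,\nu)$ be the set of optimal plans. Then

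$$W_2^2(\mu,\nu)=\mathbf m_2(\mu)+\mathbf m_2(\nu)-2M(\mu,\nu),\qquad|M(\mu,\nu)-M(\mu,\nu')|\le\sqrt{\mathbf m_2(\mu)}\,W_2(\nu,\nu'). \tag{2.1}$$

By [2, Proposition 7.3.6] (see also [12, Proposition 4.10]), for $w\in L^2_\mu$,

$$DW_2^2(\cdot,\nu)(\mu)(w)=\min_{\pi\in\Gamma_o(\mu,\nu)}2\int(x-y)\cdot w(x)\,d\pi. \tag{2.2}$$

Continuity and semicontinuity for $\boldsymbol\Theta$ are understood sequentially. The sets $\mathbf K_R:=\{\mathbf m_2\le R\}$ are compact and metrizable for the narrow topology. The functions $W_2^2(\cdot,\nu)$ are $\boldsymbol\Theta$-lower semicontinuous. The map $\mu\mapsto\int g\,d\mu$ is $\boldsymbol\Theta$-continuous when $g$ is continuous and $g=o(|x|^2)$ at infinity. See [2, Sections 5.1 and 7.1].

**2.2. Potentials.** From now on, $\mathcal N$ is saturated. Dilating the poles in (2.1) shows that, for $\lambda>0$, $\beta_i\ge0$ and $\nu_i\in\mathcal N$,

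$$c+\lambda\mathbf m_2-\sum_i\beta_iM(\cdot,\nu_i)\quad\text{belongs to }\mathscr S(\mathcal N)\text{ and has weight }\lambda. \tag{2.3}$$

Let $\mathcal F$ be the set of *potentials*

$$\phi(x)=\max_{y\in Z}\,(x\cdot y+c_y),$$

where $Z$ is the support of an element of $\mathcal N$ and $c\in\mathbb R^Z$. The set $\mathcal F$ contains the affine functions. It is stable under positive multiples, addition of affine functions and translations of the variable.

Given $\phi$, let $\tau(x)\in Z$ be a Borel choice of maximizer, so that $\tau=\nabla\phi$ Lebesgue-a.e. For every probability measure $\nu$ on $Z$,

$$M(\mu,\nu)\le\int\phi\,d\mu-\int c\,d\nu,\qquad\text{with equality if }\nu=\tau\#\mu. \tag{2.4}$$

In particular, $(\mathrm{Id},\tau)\#\mu$ is an optimal plan towards an element of $\mathcal N$. Conversely, let $\mu$ be absolutely continuous and $\nu\in\mathcal N$. By Kantorovich duality, the only optimal plan is then $(\mathrm{Id},\nabla\phi)\#\mu$ for some $\phi\in\mathcal F$.

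We mollify with the even probability density $\rho$ proportional to $e^{-\langle x\rangle}$. It satisfies $|\nabla\rho|\le\rho$ and $D^2\rho\in L^1$. Hence, for $\phi\in\mathcal F$, the derivatives of $\phi*\rho$ of orders one, two and three are bounded. The Fourier transform of $\rho$ is real analytic, so it is nonzero on a dense set. Therefore, for every finite vector measure $\omega$,

$$\operatorname{div}(\omega*\rho)=0\quad\Longrightarrow\quad\operatorname{div}\omega=0. \tag{2.5}$$

## 3. Trajectories and the value function

The results of this section are variants of standard facts (compare [3, Section 3]). Hypothesis 1.2 is in force.

A *trajectory* from $(t,\nu)$ is a $\boldsymbol\Theta$-continuous curve $(\mu_s)_{s\in[t,T]}$ for which there is a Borel map $s\mapsto b_s$, with $b_s\in F(\mu_s)$ a.e., such that

$$\int\zeta\,d\mu_s-\int\zeta\,d\nu-\int_t^s\!\!\int\nabla\zeta\cdot b_r\,d\mu_r\,dr=0\qquad\forall s\in[t,T],\ \zeta\in\mathcal C_c^\infty(\mathbb R^d). \tag{3.1}$$

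By the superposition principle [2, Theorem 8.2.1], $\mu_s$ is the law of $X_s$, where $X$ is a random absolutely continuous curve solving $\dot X_s=b_s(X_s)$. Since $\|b_s\|_{L^2_{\mu_s}}\le L(1+2\sqrt{\mathbf m_2(\mu_s)})$, Grönwall's inequality gives

$$\mathbf m_2(\mu_s)\le C,\qquad W_2(\mu_s,\mu_r)\le C|s-r|,\qquad|\dot X_s|\le C(1+|X_t|), \tag{3.2}$$

where $C$ depends only on $L$, $T$ and a bound on $\mathbf m_2(\nu)$. By Hypothesis 1.2, the set $\mathbf G_R:=\{(\mu,b)\mid\mu\in\mathbf K_R,\ b\in F(\mu)\}$ is compact and metrizable.

**Lemma 3.1** (Convergence of approximate trajectories). *Let $s\mapsto(\mu_s^n,b_s^n)$ be Borel maps from $[t,T]$ to $\mathbf G_R$. Assume that, for each $\zeta=\zeta_j$, the left-hand side of (3.1) written for $(\mu^n,b^n)$ tends to $0$ uniformly in $s$. Then, along a subsequence, $\mu_s^n\to\mu_s$ in $\boldsymbol\Theta$ for all $s$, where $(\mu_s)$ is a trajectory from $(t,\nu)$.*

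*Proof.* For fixed $j$, the functions $s\mapsto\int\zeta_jd\mu_s^n$ are equi-Lipschitz up to an error that vanishes uniformly. Along a diagonal subsequence they converge uniformly for every $j$. The $\zeta_j$ separate the points of the compact set $\mathbf K_R$. Hence $\mu_s^n\to\mu_s$ for a continuous curve in $\mathbf K_R$ with $\mu_t=\nu$.

Along a further subsequence, the images of the Lebesgue measure under $s\mapsto(s,\mu_s^n,b_s^n)$ converge to a measure on $[t,T]\times\mathbf G_R$. It has the form $ds\otimes\delta_{\mu_s}\otimes\varpi_s$, with $\varpi_s$ concentrated on $F(\mu_s)$. As $F(\mu_s)$ is compact and convex, it contains $b_s:=\int b\,d\varpi_s(b)$.

The map $(\mu,b)\mapsto\int\nabla\zeta_j\cdot b\,d\mu$ is continuous on $\mathbf G_R$. Thus (3.1) holds for each $\zeta_j$, and by density for each $\zeta$. ∎

We call $v$ *superoptimal* if, from each $(t,\nu)$ with $0<t<T$ and $v(t,\nu)<\infty$, there is a trajectory such that $v(s,\mu_s)\le v(t,\nu)$ for all $s\in[t,T]$.

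**Lemma 3.2.** *A superoptimal function that is bounded from below and $\boldsymbol\Theta$-lower semicontinuous is a supersolution. The value function has these three properties.*

*Proof.* Let $v+\psi+S$ attain a finite minimum at $(t,\nu)$, with $S\in\mathscr S(\mathscr P_2)$. Along the trajectory given by superoptimality,

$$\psi(t+h)-\psi(t)+S(\mu_{t+h})-S(\nu)\ge0.$$

Consider the law of $(\mu_s,b_s)$ for $s$ uniform in $[t,t+h]$. Along a sequence $h_n\searrow0$, it converges to a probability measure on $\{\nu\}\times F(\nu)$. Hence $h_n^{-1}\int_t^{t+h_n}b_s\,ds$ converges pointwise to some $b\in F(\nu)$.

The fields $b_s$ are locally equicontinuous, so $(X_{t+h_n}-X_t)/h_n\to b(X_t)$ almost surely. By (3.2), the convergence also holds in $L^2$. Thus $W_2(\mu_{t+h_n},(\mathrm{Id}+h_nb)\#\nu)=o(h_n)$. As $S$ is locally Lipschitz, we get $\psi'(t)+DS(\nu)(b)\ge0$.

The function $V$ inherits the lower bound of $\mathfrak J$. Let $(t_n,\nu_n)\to(t,\nu)$ with $V(t_n,\nu_n)\to m<\infty$, and choose trajectories from $(t_n,\nu_n)$ whose costs tend to $m$. If $t=T$, their endpoints converge to $\nu$ by (3.2), and $\mathfrak J(\nu)\le m$. If $t<T$, restrict them to $[t,T]$, or extend them to that interval by a constant. Lemma 3.1 then yields a trajectory from $(t,\nu)$ of cost at most $m$.

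This proves lower semicontinuity. Applied to a constant sequence, it gives an optimal trajectory whenever $V(t,\nu)<\infty$. The restrictions of that trajectory show that $V$ is superoptimal. ∎

## 4. Surrounding families

**4.1. A dual criterion.** A *flux* is a measurable map $\omega:\mathbb R^d\to\mathbb R^d$ with $\int\langle x\rangle|\omega|\,dx<\infty$. For locally Lipschitz $g$ with $|\nabla g|\le C\langle x\rangle$, set

$$\ell_\omega(g):=-\int\nabla g\cdot\omega\,dx.$$

The flux is *escaping* if

$$\ell_\omega(|x|^2)\le0\qquad\text{and}\qquad\ell_\omega(\phi)\ge0\quad\forall\phi\in\mathcal F. \tag{4.1}$$

Since $\mathcal F$ is stable under positive multiples, this amounts to $\int(x-\nabla\phi)\cdot\omega\,dx\ge0$ for all $\phi\in\mathcal F$. If $\omega$ is escaping, then $\ell_\omega$ vanishes on affine functions, and $\omega*\rho$ is escaping too.

**Lemma 4.1.** *A saturated family is surrounding if and only if every escaping flux is divergence free.*

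*Proof.* Let $\omega\ne0$ be escaping. Let $\mu\in\mathscr P_2$ have density proportional to $|\omega|/\langle x\rangle$, and write $\omega\,dx=w\mu$ with $w\in L^2_\mu$. By (2.2) and subsection 2.2, $DW_2^2(\cdot,\nu)(\mu)(w)\ge0$ for all $\nu\in\mathcal N$. If $\mathcal N$ is surrounding, this forces $\operatorname{div}\omega=0$.

Conversely, let $\mu\in\mathscr P_2$ and $w\in L^2_\mu$ be such that all these derivatives are nonnegative. For $\phi\in\mathcal F$ and $a\in\mathbb R^d$, apply (2.2) to the optimal plan associated with the potential $\phi(x+a)-a\cdot x$. This gives

$$\int\big(x+a-\tau(x+a)\big)\cdot w(x)\,d\mu\ge0.$$

Integrating against $\rho(a)\,da$ shows that $(w\mu)*\rho$ is escaping. If it is divergence free, so is $w\mu$, by (2.5). ∎

Let $\mathcal E$ be the set of differences $y-y'$ of two points in the support of the same element of $\mathcal N$. Consider the following condition on symmetric matrices $\Sigma$:

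$$\big[\operatorname{tr}\Sigma\le0\quad\text{and}\quad e\cdot\Sigma e\ge0\ \ \forall e\in\mathcal E\big]\quad\Longrightarrow\quad\Sigma=0. \tag{Q}$$

By separation, (Q) says that the identity matrix is interior to the convex cone generated by the matrices $e\otimes e$, $e\in\mathcal E$. In Voronoi's theory of lattices, such systems of vectors are called perfect and eutactic [15]. Since $\mathcal E$ is stable under scaling, (Q) provides finitely many $e_k\in\mathcal E$ such that

$$|x|^2=\sum_k(e_k\cdot x)^2. \tag{4.2}$$

**Lemma 4.2.** *A saturated surrounding family satisfies* (Q).

*Proof.* Every $\phi\in\mathcal F$ is the uniform limit, as $\varepsilon\searrow0$, of

$$\phi_\varepsilon(x):=\varepsilon\log\sum_{y\in Z}e^{(x\cdot y+c_y)/\varepsilon}.$$

With the probability weights $p_y:=e^{(x\cdot y+c_y-\phi_\varepsilon)/\varepsilon}$, we have

$$\nabla\phi_\varepsilon=\sum_yp_y\,y,\qquad D^2\phi_\varepsilon=\frac1{2\varepsilon}\sum_{y,y'}p_yp_{y'}\,(y-y')\otimes(y-y'). \tag{4.3}$$

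Let $\Sigma\ne0$ violate (Q). Take a nonzero $\gamma\in\mathcal C_c^\infty$ with $\gamma\ge0$, and set $\omega:=\Sigma\nabla\gamma$. The functional $\ell_\omega$ is continuous under uniform convergence, and $\ell_\omega(g)=\int\gamma\operatorname{tr}(\Sigma D^2g)\,dx$ for smooth $g$. By (4.3), $\omega$ is escaping. Its divergence $\operatorname{tr}(\Sigma D^2\gamma)$ is nonzero, as the Fourier transform shows. ∎

In particular, Dirac masses alone are not surrounding.

We shall use the following identity. If $g$ is Lipschitz and $\ell_\omega(g)=0$, then

$$\int_{\mathbb R}\ell_\omega\big((g-s)_+\big)\,ds=\tfrac12\,\ell_\omega(g^2). \tag{4.4}$$

Indeed, the integrand equals both $-\int_{\{g>s\}}\nabla g\cdot\omega$ and $\int_{\{g\le s\}}\nabla g\cdot\omega$. Use the first form for $s>0$ and the second for $s<0$. Fubini's theorem applies because $|g|\le C\langle x\rangle$.

**4.2. Poles with two atoms.**

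**Theorem 4.3.** *Let $\mathcal D=-\mathcal D$ be a nonempty subset of the unit sphere. The probability measures concentrated on pairs $\{a,a+\lambda e\}$, with $a\in\mathbb R^d$, $\lambda>0$ and $e\in\mathcal D$, form a surrounding family if and only if $\mathcal D$ is dense.*

*Proof.* Up to affine functions, the potentials are the nonnegative multiples of $(e\cdot x-s)_+$, with $e\in\mathcal D$ and $s\in\mathbb R$.

Let $\mathcal D$ be dense and let $\omega$ be escaping. The quantity

$$\ell_\omega\big((e\cdot x-s)_+\big)=-\int_{\{e\cdot x>s\}}e\cdot\omega\,dx$$

is continuous in $(e,s)$, so it is nonnegative for every unit vector $e$. By (4.4), $\ell_\omega((e\cdot x)^2)\ge0$. Summing over any orthonormal basis and using (4.1), we see that all these quantities vanish.

The image of the measure $(e\cdot\omega)\,dx$ under $x\mapsto e\cdot x$ is therefore zero. As in the Cramér-Wold theorem [10], this gives $e\cdot\hat\omega(re)=0$ for all $r$ and $e$. Hence $\operatorname{div}\omega=0$.

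If $\mathcal D$ is not dense, choose a real Schwartz function $\gamma\ne0$ whose Fourier transform has compact support disjoint from the lines $\mathbb Re$, $e\in\mathcal D$. All moments of $\Delta\gamma$ vanish, and so do its marginals in the directions of $\mathcal D$. Thus $\omega:=\nabla\gamma$ is escaping, while $\operatorname{div}\omega\ne0$. ∎

**4.3. Poles of a fixed shape.** For the family $\mathcal N_Y$, it is enough to take $e\in Y-Y$ in (Q).

**Theorem 4.4.** *Let $Y\subset\mathbb R^d$ be finite, and assume that a segment joining two points of $Y$ meets the interior of $\operatorname{conv}Y$. Then $\mathcal N_Y$ is surrounding if and only if* (Q) *holds.*

*Proof.* Necessity is Lemma 4.2. Assume (Q), and let $\omega$ be escaping. By (2.5), we may replace $\omega$ by $\omega*\rho$. Then $\theta:=\operatorname{div}\omega$ satisfies $\int\langle x\rangle|\theta|\,dx<\infty$, and $\ell(g):=\ell_\omega(g)=\int g\,\theta\,dx$ for Lipschitz $g$.

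Choose affinely independent points $y_0,\dots,y_d\in Y$ such that $[y_0,y_1]$ meets the interior of $\operatorname{conv}Y$. We prove by induction on $k\in\{1,\dots,d\}$ that

$$\ell\Big(\max_{0\le i\le k}(x\cdot y_i+c_i)\Big)=0\qquad\forall c\in\mathbb R^{k+1}. \tag{4.5}$$

**Step 1: the case $k=1$.** Define a symmetric matrix $\Sigma$ by $\xi\cdot\Sigma\xi=\ell((\xi\cdot x)^2)$. By (4.1) and (4.4), its trace is nonpositive and $e\cdot\Sigma e\ge0$ for $e\in Y-Y$. Hence $\Sigma=0$. For $g=(y_1-y_0)\cdot x$, the integrand in (4.4) is then continuous and nonnegative, with zero integral. This is (4.5) for $k=1$.

**Step 2: adding a point.** Assume (4.5) for some $k<d$, and let $\phi$ be one of the maxima appearing there. For $z\in\mathbb R^d$, (4.4) gives

$$q(z):=\tfrac12\,\ell\big((\phi-z\cdot x)^2\big)=\int_{\mathbb R}\ell\big(\max(\phi,\,z\cdot x+s)\big)\,ds.$$

Since $\Sigma=0$, the first expression is affine in $z$. The second is nonnegative for $z\in Y$, and it vanishes at $y_0$ and $y_1$ by the induction hypothesis.

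So $q$ is an affine function, nonnegative on $\operatorname{conv}Y$, that vanishes at an interior point. Hence $q\equiv0$. For $z=y_{k+1}$, the continuous nonnegative integrand must vanish, which is (4.5) for $k+1$.

**Step 3: conclusion.** Differentiating (4.5), with $k=d$, with respect to $c_0$ gives

$$\int_{\{(y_i-y_0)\cdot x<c_0-c_i,\ i=1,\dots,d\}}\theta\,dx=0\qquad\forall c\in\mathbb R^{d+1}.$$

In the linear coordinates $(y_i-y_0)\cdot x$, the distribution function of $\theta\,dx$ is zero. Thus $\theta=0$, and Lemma 4.1 concludes. ∎

**Theorem 4.5.** *For $d\ge2$, the least cardinality of a set $Y$ such that $\mathcal N_Y$ is surrounding is $d+2$. It is attained by the vertices and the center of a regular simplex.*

*Proof.* For the vertices $y_0,\dots,y_d$ of a regular simplex, $\sum_{i<j}(y_i-y_j)\otimes(y_i-y_j)$ is a positive multiple of the identity. A matrix $\Sigma$ as in the premise of (Q) therefore satisfies $e\cdot\Sigma e=0$ for every edge $e$. By polarization, $\Sigma=0$. After adding the center, Theorem 4.4 applies.

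Let now $Y$ have at most $d+1$ points. If $Y$ lies in a hyperplane with normal $n$, then $\Sigma=-n\otimes n$ violates (Q).

Otherwise, $Y=\{y_0,\dots,y_d\}$ is affinely independent. Let $n_i$ be the gradient of the $i$-th barycentric coordinate. For a potential with $Z\subset Y$, write $p_i=p_{y_i}$ in (4.3), with $p_i=0$ if $y_i\notin Z$. Then $\partial_{n_i}\phi_\varepsilon-p_i$ is constant, and $\partial_{n_j}p_i=-\varepsilon^{-1}p_ip_j$ for $j\ne i$. Consequently,

$$\partial_{n_0}\partial_{n_1}\partial_{n_2}\phi_\varepsilon=2\varepsilon^{-2}p_0p_1p_2\ge0.$$

Take $\gamma$ as in Lemma 4.2, and set $\omega:=-(\partial_{n_1}\partial_{n_2}\gamma)\,n_0$. For smooth $g$, we have $\ell_\omega(g)=\int\gamma\,\partial_{n_0}\partial_{n_1}\partial_{n_2}g\,dx$. This functional vanishes on quadratic polynomials and is nonnegative on the potentials just considered. All other potentials are positive multiples of these, up to affine functions. So $\omega$ is escaping, and $\operatorname{div}\omega=-\partial_{n_0}\partial_{n_1}\partial_{n_2}\gamma\ne0$. ∎

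Theorem 4.4 also applies to $Y=\{0,1\}^d$. Here (Q) follows by testing on the coordinate vectors and on their pairwise sums and differences. In the plane, the classification is complete.

**Corollary 4.6.** *For a finite set $Y\subset\mathbb R^2$, the family $\mathcal N_Y$ is surrounding if and only if $Y$ has at least four points and there is no orthonormal frame in which $Y$ is totally ordered coordinatewise.*

*Proof.* By Theorem 4.5, we may assume that $Y$ has at least four points. If $\Sigma\ne0$ violates (Q), it is not a multiple of the identity, and its trace-free part violates (Q) as well. A nonzero trace-free quadratic form is a positive multiple of $x_1x_2$ in some orthonormal frame. Hence (Q) fails exactly when $Y$ is totally ordered in some such frame.

If (Q) holds, then $Y$ is not collinear. Among four or more points that are not all collinear, two always span a segment that meets the interior of the convex hull. Theorem 4.4 then applies. ∎

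For $d\ge3$, we do not have an explicit classification of the sets $Y$ in which every pair of points lies on a proper face of $\operatorname{conv}Y$.

## 5. From poles to smooth test functions

In this section, $\mathcal N$ is saturated and surrounding. Our aim is to test $\mathcal N$-supersolutions against the functions

$$\chi(\mu)=\frac12\sum_{j=1}^n\Big(\int g_j\,d\mu-z_j\Big)^2+\delta\,\mathbf m_2(\mu),\qquad g_j\in\mathcal C_c^\infty(\mathbb R^d),\ z_j\in\mathbb R,\ \delta>0. \tag{5.1}$$

Closeness of values alone does not control the derivative at a minimum point. We therefore use approximations from above whose weights remain bounded.

**5.1. Approximation from above.**

**Definition 5.1.** A function $\chi:\mathscr P_2\to\mathbb R$ is *accessible at $\bar\mu$* if there is $\Lambda$ such that, for each $\varepsilon>0$, some $S\in\mathscr S(\mathcal N)$ of weight at most $\Lambda$ satisfies $S\ge\chi$ on $\mathscr P_2$ and $S(\bar\mu)\le\chi(\bar\mu)+\varepsilon$.

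The functions accessible at $\bar\mu$ form a convex cone containing $\mathbf m_2$ and the constants. If $\chi_1$ is accessible at $\bar\mu$ and $\chi_2-\chi_1$ is maximal at $\bar\mu$, then $\chi_2$ is accessible at $\bar\mu$.

With the vectors of (4.2), set

$$h_R(x):=|x|^2-\sum_k(|e_k\cdot x|-R)_+^2,\qquad R>0.$$

The gradient of $h_R$ is bounded and Lipschitz. Moreover, $|\nabla h_R|\le C|x|$ uniformly in $R$, and $\nabla h_R(x)\to2x$ as $R\to\infty$.

The second item of the next lemma is the key point. Averaging over the weights of a pole produces a term that is quadratic in $\mu$.

**Lemma 5.2.** *Let $\phi\in\mathcal F$ and $\bar\mu\in\mathscr P_2$. The following functions of $\mu$ are accessible at $\bar\mu$:*

1. *$-\int\phi*r\,d\mu$, where $r\ge0$ and $\int\langle a\rangle r(a)\,da<\infty$;*
2. *$-2\kappa\int\Phi\,d\mu+\big|\int\nabla\Phi\,d(\mu-\bar\mu)\big|^2$, where $\Phi=\phi*\rho$ and $\kappa>0$ bounds the eigenvalues of $D^2\Phi$;*
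3. *$\int h_R\,d\mu$.*

*Proof.* For $a\in\mathbb R^d$, let $\nu_a:=\tau(\cdot-a)\#\bar\mu$, and define

$$\overline M(\mu):=\int M(\mu,\nu_a)\,r(a)\,da.$$

All the $\nu_a$ lie in the $W_2$-compact set $\mathscr P(Z)\subset\mathcal N$. Partition this set into finitely many Borel pieces of small diameter. By (2.1), we obtain a finite nonnegative combination $M_\varepsilon$ of functions $M(\cdot,\nu_i)$ with $|\overline M-M_\varepsilon|\le\varepsilon(1+\mathbf m_2)$. By (2.3), the functions $\varepsilon(1+\mathbf m_2)-M_\varepsilon$ show that $-\overline M$ is accessible at $\bar\mu$.

Let $\xi\in\mathbb R^d$. Apply the inequality in (2.4) to $\mu$ and the potential $\phi(\cdot-a+\xi)$. Apply the equality to $\bar\mu$ and $\phi(\cdot-a)$. Subtracting,

$$M(\mu,\nu_a)-M(\bar\mu,\nu_a)\le\int\phi(x-a+\xi)\,d\mu-\int\phi(x-a)\,d\bar\mu-\xi\cdot\int\tau(x-a)\,d\bar\mu.$$

After integration against $r(a)\,da$, with $\Phi=\phi*r$, this becomes

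$$\overline M(\mu)-\overline M(\bar\mu)\le\int\Phi(x+\xi)\,d\mu-\int\Phi\,d\bar\mu-\xi\cdot\int\nabla\Phi\,d\bar\mu. \tag{5.2}$$

The choice $\xi=0$ proves the first item.

For the second, take $r=\rho$, $G:=\int\nabla\Phi\,d(\mu-\bar\mu)$ and $\xi=-G/\kappa$. Taylor's inequality in (5.2) yields

$$-\int\Phi\,d(\mu-\bar\mu)+\frac{|G|^2}{2\kappa}\le-\overline M(\mu)+\overline M(\bar\mu),$$

with equality at $\mu=\bar\mu$. This proves the second item.

Finally, $(s-R)_+^2=2\int_R^\infty(s-s')_+\,ds'$. Using lower Riemann sums, we write $|x|^2-h_R$ as an increasing limit of finite sums of nonnegative potentials. By (2.4), for each potential $\phi$, the function $-\int\phi\,d\mu$ lies below a function $c-M(\mu,\nu)$ with $\nu\in\mathcal N$, with equality at $\bar\mu$. Monotone convergence and (2.3) prove the third item, with $\Lambda=1$. ∎

**5.2. Two density results.** Let $\mathbf X$ be the space of $g\in\mathcal C^1(\mathbb R^d)$ with $\nabla g=o(|x|)$ at infinity, normed by

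$$\|g\|:=|g(0)|+\sup_x\frac{|\nabla g(x)|}{\langle x\rangle}.$$

Then $|g|\le\|g\|\langle x\rangle^2$. By truncation and mollification, $\mathcal C_c^\infty$ is dense in $\mathbf X$.

Let $\mathcal A\subset\mathbf X$ be the convex cone generated by the functions $h_R$ and $-\phi*\rho$, with $R>0$ and $\phi\in\mathcal F$. Let $\mathcal G\subset\mathbf X$ be the linear span of the constants and of the first partial derivatives of the functions $\phi*\rho$.

**Lemma 5.3.** *Both $\mathcal A$ and $\mathcal G$ are dense in $\mathbf X$.*

*Proof.* By the theorems of Hahn-Banach and Riesz, a functional $\ell\in\mathbf X^*$ that vanishes on constants has the form $\ell(g)=-\int\nabla g\cdot d\omega$, for a vector measure with $\int\langle x\rangle\,d|\omega|<\infty$. We claim that

$$\Big[\int x\cdot d\omega\ge0\quad\text{and}\quad\ell(\phi*\rho)\ge0\ \ \forall\phi\in\mathcal F\Big]\quad\Longrightarrow\quad\ell=0. \tag{5.3}$$

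Indeed, as $\rho$ is even, the premise says that $\omega*\rho$ is escaping. By Lemma 4.1 and (2.5), $\operatorname{div}\omega=0$. So $\ell$ vanishes on the dense subspace $\mathcal C_c^\infty$.

Let $\ell\in\mathbf X^*$ be nonpositive on $\mathcal A$. It vanishes on constants, and $\ell(\phi*\rho)\ge0$ for all $\phi\in\mathcal F$. Letting $R\to\infty$ in $\ell(h_R)\le0$ gives $\int x\cdot d\omega\ge0$. Hence $\ell=0$ by (5.3), and $\mathcal A$ is dense by separation.

Let now $\ell$ vanish on $\mathcal G$, and let $\Phi=\phi*\rho$. Since $\mathcal F$ is stable under translations, the function $a\mapsto\ell(\Phi(\cdot+a))$ has zero gradient. Choose $\xi$ such that $y\mapsto\xi\cdot y$ has a unique maximizer $y_\xi$ in $Z$. Then $\nabla\Phi(x+s\xi)\to y_\xi$ boundedly as $s\to\infty$, so that

$$\ell(\Phi)=-y_\xi\cdot\omega(\mathbb R^d).$$

Taking $\phi=(e\cdot x)_+$ and $\xi=\pm e$ gives $e\cdot\omega(\mathbb R^d)=0$ for every $e\in\mathcal E$. By (4.2), $\omega(\mathbb R^d)=0$. Thus $\ell(\phi*\rho)=0$ for all $\phi\in\mathcal F$, and (5.3) applies to $\ell$ or to $-\ell$. So $\ell=0$. ∎

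**Lemma 5.4.** *Let $\chi$ be given by (5.1), and let $\varepsilon>0$. There are $\tilde g_j\in\mathcal G$ and a function $k\in\mathbf X$ with Lipschitz gradient such that $\|\tilde g_j-g_j\|\le\varepsilon$, $\|k\|\le\varepsilon$, and*

$$\tilde\chi(\mu):=\frac12\sum_{j=1}^n\Big(\int\tilde g_j\,d\mu-z_j\Big)^2+\delta\,\mathbf m_2(\mu)+\int k\,d\mu$$

*is accessible at every point.*

*Proof.* Choose the $\tilde g_j$ by Lemma 5.3, and let $\chi_0$ be the first term of $\tilde\chi$. It is a polynomial of degree at most two in finitely many bounded quantities $G_l(\mu):=\int\nabla\Phi_l\,d\mu$, where $\Phi_l=\phi_l*\rho$.

Hence there is $A>0$ with the following property. For every $\bar\mu$, there are vectors $a_l$ with $|a_l|\le A$ such that, for all $\mu$,

$$\chi_0(\mu)\le\chi_0(\bar\mu)+\sum_la_l\cdot\big(G_l(\mu)-G_l(\bar\mu)\big)+A\sum_l|G_l(\mu)-G_l(\bar\mu)|^2.$$

Since $|\nabla\rho|\le\rho$, the function $r_l:=A\rho-a_l\cdot\nabla\rho$ is nonnegative, and

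$$a_l\cdot\nabla\Phi_l-A\Phi_l=-\phi_l*r_l.$$

Let $\kappa>0$ bound the eigenvalues of all the $D^2\Phi_l$, and set $B:=(1+2\kappa)A\sum_l\Phi_l$. By items 1 and 2 of Lemma 5.2, $\chi_0(\mu)-\int B\,d\mu$ is accessible at $\bar\mu$. The function $B$ does not depend on $\bar\mu$.

By Lemma 5.3, there is $\tilde B\in\mathcal A$ with $\|\tilde B-B\|\le\varepsilon$. By items 1 and 3 of Lemma 5.2, $\int\tilde B\,d\mu$ is accessible everywhere. It remains to set $k:=\tilde B-B$. ∎

**5.3. The viscosity inequality for smooth functions.**

**Proposition 5.5.** *Assume Hypothesis 1.2. Let $v$ be an $\mathcal N$-supersolution that is finite somewhere in $(0,T)\times\mathscr P_2$. Let $\chi$ be given by (5.1), and let $\psi\in\mathcal C^1((0,T))$ tend to $+\infty$ at $0$ and at $T$. For every $\eta>0$, there are $(t,\mu)\in(0,T)\times\mathscr P_2$ and $b\in F(\mu)$ such that*

$$(v+\psi+\chi)(t,\mu)\le\inf(v+\psi+\chi)+\eta,\qquad\psi'(t)+D\chi(\mu)(b)\ge-\eta.$$

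*Proof.* **Step 1: reduction to an accessible function.** Take $\tilde\chi$ from Lemma 5.4, with $\varepsilon\le\min(1,\delta/2)$. Both $\chi$ and $\tilde\chi$ are lower semicontinuous and bounded from below by $\frac\delta2\mathbf m_2-1$. Thus $v+\psi+\chi$ and $v+\psi+\tilde\chi$ have compact sublevel sets and attain their minima.

Comparing with a fixed point where $v$ is finite, we find $R$, independent of $\varepsilon$, such that $\mu\in\mathbf K_R$ wherever one of these two functions is within $1$ of its minimum. For $(\mu,b)\in\mathbf G_R$,

$$|\chi(\mu)-\tilde\chi(\mu)|+|D\chi(\mu)(b)-D\tilde\chi(\mu)(b)|\le C\varepsilon,$$

with $C$ independent of $\varepsilon$. It is therefore enough to prove the statement for $\tilde\chi$, with $\varepsilon$ fixed.

**Step 2: choice of the test function.** Let $(\bar t,\bar\mu)$ minimize $v+\psi+\tilde\chi$, with minimum $m$. Let $\Lambda$ be given by accessibility at $\bar\mu$. For $s\in(0,1)$, choose $S\in\mathscr S(\mathcal N)$ of weight at most $\Lambda$ with $S\ge\tilde\chi$ and $S(\bar\mu)\le\tilde\chi(\bar\mu)+s^2$.

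The function $v+\psi+S$ attains its minimum at some $(t,\mu)$, and

$$m\le(v+\psi+\tilde\chi)(t,\mu)\le(v+\psi+S)(t,\mu)\le m+s^2. \tag{5.4}$$

In particular, $\mu\in\mathbf K_R$ and $S(\mu)-\tilde\chi(\mu)\le s^2$. By (1.3), some $b\in F(\mu)$ satisfies $\psi'(t)+DS(\mu)(b)\ge-s$.

**Step 3: comparison of the derivatives.** Let $\mu':=(\mathrm{Id}-sb)\#\mu$. For each pole of $S$, take a plan attaining the minimum in (2.2) with $w=b$, and push its first coordinate by $\mathrm{Id}-sb$. This gives

$$S(\mu')\le S(\mu)-s\,DS(\mu)(b)+\Lambda s^2\|b\|_{L^2_\mu}^2.$$

The functions $\tilde g_j$ are bounded, and the gradients of $\tilde g_j$ and $k$ are Lipschitz. Hence

$$\tilde\chi(\mu')\ge\tilde\chi(\mu)-s\,D\tilde\chi(\mu)(b)-C's^2,$$

with $C'$ independent of $s$ and of $(\mu,b)\in\mathbf G_R$. Since $\tilde\chi(\mu')\le S(\mu')$, we obtain

$$DS(\mu)(b)\le D\tilde\chi(\mu)(b)+\big(1+C'+\Lambda L^2(1+2\sqrt R)^2\big)s.$$

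Together with (5.4), this proves the claim for $s$ small enough. ∎

The construction also gives a density result for Wasserstein barycenters [1]. It differs from the negative result of [17] in that the barycenters are not linearized and homothetic copies of the support are allowed.

**Corollary 5.6.** *Let $\mathcal N$ be saturated and surrounding. For every $\sigma\in\mathscr P_2$ and $\varepsilon>0$, there are finitely many $\nu_i\in\mathcal N$ and $\alpha_i>0$ such that every minimizer of $\sum_i\alpha_iW_2^2(\cdot,\nu_i)$ lies within $W_2$-distance $\varepsilon$ of $\sigma$.*

*Proof.* Let

$$\chi_n(\mu):=\frac n2\sum_{j\le n}\Big(\int\zeta_j\,d(\mu-\sigma)\Big)^2+\mathbf m_2(\mu).$$

The argument leading to (5.4) does not use (1.3). With $v=0$, it provides a coercive $S_n\in\mathscr S(\mathcal N)$ all of whose minimizers $\mu_n$ satisfy $\chi_n(\mu_n)\le\inf\chi_n+1/n\le\mathbf m_2(\sigma)+1/n$.

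Any such sequence converges narrowly to $\sigma$, and $\limsup\mathbf m_2(\mu_n)\le\mathbf m_2(\sigma)$. Hence it converges in $W_2$. ∎

## 6. Characterisation of the sufficient families of poles

**6.1. General case.** We turn Proposition 5.5 into a trajectory by proximal aiming [9], a form of the extremal shift method [14], applied to finitely many moments at a time. For viability theorems in Wasserstein spaces under tangency conditions, see [7, 8].

**Proposition 6.1.** *Assume Hypothesis 1.2, and let $\mathcal N$ be saturated and surrounding. Then every $\mathcal N$-supersolution is superoptimal.*

*Proof.* After adding a constant, we may assume $v\ge0$. Fix $\bar t\in(0,T)$ and $\nu$ with $v(\bar t,\nu)<\infty$. Fix $\delta>0$, and set

$$I^*:=v(\bar t,\nu)+\delta(1+\mathbf m_2(\nu)),\qquad R:=(I^*+2)\,e^{10LT}/\delta.$$

**Step 1: the scheme.** Let $n$ be such that $T_n:=T-1/n>\bar t$, and put $P(\mu):=(\int\zeta_jd\mu)_{j\le n}$. Choose a nonnegative $\beta\in\mathcal C^1((0,T))$ that vanishes on $[\bar t/2,T-1/(2n)]$ and tends to $+\infty$ at both ends. Choose $\varepsilon>0$ with

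$$\sqrt{2\varepsilon(I^*+2)}\le\min\big(\bar t/2,\ 1/(2n)\big).$$

For a large integer $N$, set

$$h:=(T_n-\bar t)/N,\qquad s_k:=\bar t+kh,\qquad\delta_k:=\delta(1-5Lh)^k.$$

We require $h\le\min(1,1/(10L))$, so that $\delta_k\ge\delta e^{-10LT}$ for $k\le N$. Starting from $z_0:=P(\nu)$, define

$$\Psi_k(t,\mu):=v(t,\mu)+\beta(t)+\frac{|t-s_k|^2+|P(\mu)-z_k|^2}{2\varepsilon}+\delta_k(1+\mathbf m_2(\mu)),\qquad I_k:=\inf\Psi_k.$$

Apply Proposition 5.5 to $\Psi_k$ with $\eta=h^2$. This gives $(t_k,\mu_k)$ and $b_k\in F(\mu_k)$. Then set

$$p_k:=\Big(\int\nabla\zeta_j\cdot b_k\,d\mu_k\Big)_{j\le n},\qquad z_{k+1}:=z_k+hp_k.$$

**Step 2: the estimate.** We have $I_0\le I^*$. Suppose that $I_k\le I^*+1$. Then $\Psi_k(t_k,\mu_k)\le I^*+2$, which implies

$$\mu_k\in\mathbf K_R,\qquad|t_k-s_k|\le\tfrac1{2n},\qquad|P(\mu_k)-z_k|\le\tfrac1{2n},\qquad\beta'(t_k)=0. \tag{6.1}$$

The growth condition gives $2\int x\cdot b_k\,d\mu_k\le5L(1+\mathbf m_2(\mu_k))$. The second inequality of Proposition 5.5 therefore yields

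$$\frac{(t_k-s_k)+(P(\mu_k)-z_k)\cdot p_k}{\varepsilon}+5L\delta_k(1+\mathbf m_2(\mu_k))\ge-h^2.$$

Expanding the squares in $\Psi_{k+1}(t_k,\mu_k)$, we get

$$I_{k+1}\le\Psi_k(t_k,\mu_k)+h^3+\frac{h^2}{2\varepsilon}(1+|p_k|^2)\le I_k+Ch^2,$$

where $C$ does not depend on $h$ or $k$. Choose $N$ so large that $CTh+h^2\le1/n$. By induction, for all $k\le N$, (6.1) holds and $v(t_k,\mu_k)\le I^*+1/n$.

**Step 3: passing to the limit.** Let $(t_s^n,\mu_s^n,b_s^n)$ equal $(t_k,\mu_k,b_k)$ on $[s_k,s_{k+1})$ for $k<N$, and $(t_N,\mu_N,b_N)$ on $[T_n,T]$. As $n\to\infty$, we have $h\to0$ and $t_s^n\to s$.

By (6.1) and the definition of $z_k$, the assumptions of Lemma 3.1 hold. We obtain a trajectory from $(\bar t,\nu)$. By lower semicontinuity, it satisfies

$$v(s,\mu_s)\le v(\bar t,\nu)+\delta(1+\mathbf m_2(\nu))\qquad\forall s\in[\bar t,T].$$

The bounds (3.2) on these trajectories do not depend on $\delta$. A second application of Lemma 3.1, as $\delta\to0$, concludes the proof. ∎

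**Theorem 6.2.** *For a saturated family $\mathcal N$, the following are equivalent.*

1. *$\mathcal N$ is surrounding.*
2. *For every $F$ satisfying Hypothesis 1.2, the $\mathcal N$-supersolutions are exactly the supersolutions.*
3. *For all $F$ and $\mathfrak J$ satisfying Hypothesis 1.2, the value function is the smallest $\mathcal N$-supersolution $v$ such that $v(T,\cdot)\ge\mathfrak J$.*

*In particular, items 2 and 3 hold for the measures with at most two atoms. They also hold for $\mathcal N_Y$ when $Y$ consists of the vertices and the center of a regular simplex.*

*Proof.* Assume item 1. Every supersolution is an $\mathcal N$-supersolution. The converse follows from Proposition 6.1 and Lemma 3.2, which proves item 2.

By Lemma 3.2, $V$ is a supersolution. Let $v$ be an $\mathcal N$-supersolution with $v(T,\cdot)\ge\mathfrak J$, and let $v(t,\nu)<\infty$ with $t<T$. Proposition 6.1 gives a trajectory such that

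$$v(t,\nu)\ge v(T,\mu_T)\ge\mathfrak J(\mu_T)\ge V(t,\nu).$$

This proves item 3. The last assertion of the theorem follows from Section 4.

Assume now that $\mathcal N$ is not surrounding. By Lemma 4.1, there is an escaping flux $\omega$ with $\operatorname{div}\omega\ne0$. Set

$$\bar\mu:=c\,\frac{|\omega|*\rho}{\langle x\rangle}\,dx\in\mathscr P_2,\qquad b:=\langle x\rangle\,\frac{\omega*\rho}{|\omega|*\rho},$$

where $c$ is a normalizing constant. The field $b$ is continuous and $|b|\le\langle x\rangle$, so $F\equiv\{b\}$ satisfies Hypothesis 1.2. The flux $b\bar\mu=c\,\omega*\rho$ is escaping, and its divergence is nonzero by (2.5).

Let $\mathfrak J$ equal $0$ at $\bar\mu$ and $+\infty$ elsewhere, and let $v(t,\cdot):=\mathfrak J$ for all $t$. A finite minimum of $v+\psi+S$ can occur only at a point $(t,\bar\mu)$ with $\psi'(t)=0$. As $\bar\mu$ is absolutely continuous and $b\bar\mu$ is escaping, $DS(\bar\mu)(b)\ge0$ for all $S\in\mathscr S(\mathcal N)$. Thus $v$ is an $\mathcal N$-supersolution.

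Suppose that $v\ge V$. Then, for each $t\in(0,T)$, some trajectory from $(t,\bar\mu)$ ends at $\bar\mu$. Divide (3.1), with $s=T$, by $T-t$, and let $t\to T$. By (3.2), we get $\operatorname{div}(b\bar\mu)=0$, a contradiction. So item 3 fails.

Item 2 fails as well. Otherwise $v$ would be a supersolution, and item 3 for two-point poles would give $v\ge V$. ∎

*Remark* 6.3. The failures found in Section 4 are not caused by irregular dynamics. In Lemma 4.2 and Theorems 4.3 and 4.5, the flux $\omega$ is a Schwartz function. In the proof above, one may then take $\bar\mu$ proportional to $\langle x\rangle^{-d-3}dx$ and $b=\langle x\rangle^{d+3}\omega$. This field is smooth, bounded and Lipschitz, so the counterexamples satisfy the assumptions of [3].

*Remark* 6.4. The number of poles and the number of atoms cannot both be bounded. Suppose that we test only with sums of at most $N$ poles, each with at most $k$ atoms. Let $F\equiv\{0\}$. Let $\mathfrak J$ equal $0$ on the $\boldsymbol\Theta$-closed set $A$ of measures with at most $k^N$ atoms, and $1$ elsewhere.

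Couple $X\sim\mu$ optimally with each $Y_i\sim\nu_i$. The law of $\mathbb E[X\mid Y_1,\dots,Y_N]$ belongs to $A$ and is at least as close as $\mu$ to every $\nu_i$. Hence $\inf_AS=\inf S$ for all the allowed sums.

Set $v(t,\cdot)=0$ for $t\le T/2$ and $v(t,\cdot)=\mathfrak J$ for $t>T/2$. Every minimum point of $v+\psi+S$ minimizes $\psi$, so $v$ passes all the allowed tests. Yet $V(t,\cdot)=\mathfrak J$ for all $t$, and $v\ge V$ fails.

**6.2. Case of Lipschitz dynamics and continuous cost.**

**Theorem 6.5.** *Assume Hypothesis 1.2, with $\mathfrak J$ bounded and $\boldsymbol\Theta$-continuous, and with $F(\mu)=\{f[\mu,u]\mid u\in U\}$ for a compact subset $U$ of a Euclidean space. Assume that $(\mu,u)\mapsto f[\mu,u](x)$ is continuous for each $x$, with $\boldsymbol\Theta$ in the first variable, and that*

$$|f[\mu,u](x)-f[\sigma,u](y)|\le L\big(|x-y|+W_2(\mu,\sigma)\big).$$

*Let $\mathcal N$ be saturated and surrounding. Then the $\mathcal N$-subsolutions are exactly the subsolutions. Moreover, $V$ is the only function on $(0,T]\times\mathscr P_2$ that equals $\mathfrak J$ at time $T$ and is both an $\mathcal N$-subsolution and an $\mathcal N$-supersolution.*

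*Proof.* A function $w$ is an $\mathcal N$-subsolution if and only if, for each $u\in U$, $-w$ is an $\mathcal N$-supersolution for the dynamics $\mu\mapsto\{f[\mu,u]\}$. Each of these dynamics satisfies Hypothesis 1.2. The first assertion thus follows from Theorem 6.2.

Under the present assumptions, each measurable control generates a unique trajectory, and all trajectories arise in this way [3, Remark 3.3 and Proposition 3.4]. Moreover, $V$ is a subsolution [3, Theorem 5.2]. In view of Theorem 6.2, it remains to prove $w\le V$ for an $\mathcal N$-subsolution with $w(T,\cdot)=\mathfrak J$.

By Proposition 6.1 and uniqueness of trajectories, $w$ is nondecreasing along the trajectories of constant controls. The same then holds for piecewise constant controls, so $w(t,\nu)\le\mathfrak J(\mu_T)$ for such controls.

Any measurable control is an a.e. limit of piecewise constant ones. Grönwall's inequality for the characteristics shows that the corresponding endpoints converge in $W_2$. Since $\mathfrak J$ is continuous, $w(t,\nu)\le V(t,\nu)$. ∎
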